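\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate,float}
\floatstyle{ruled}
\newfloat{algorithm}{tpb}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Wg}{Wg}

\title{Shared Shrinkage for High Dimensional Covariance Matrices:\\ Minimax Risk and the Cost of Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript determines how much is gained by estimating many covariance matrices together. Each of $n$ subjects supplies $T$ Gaussian observations in dimension $p$, the eigenvalues are at most one, and the loss is the average squared Frobenius error divided by $p$. For $p\geq T\geq2$ and otherwise arbitrary matrices, one convex program learns the best shared shrinkage rule in a class of completely positive maps, with regret tending to zero when $n\gg(p/T)^2\log(np)$. When the matrices have common eigenvectors, the minimax risk is of order $\min\{1,1/T+p/(nT)\}$, with no condition on eigenvalue gaps. In that model, for $T\geq3$ and $k\leq\min(n,p)$, a semidefinite program of size $p^{O(k)}$ attains $1/T+p/(T\sqrt{nk})$ up to logarithms, without computing the common eigenvectors. Conversely, polynomial estimators of degree $D$ have worst-case risk at least of order $\min\{1,p/(T\sqrt{nD})\}$. This is proved for $D$ up to order $\min(n,p)^{1/3}$, and up to order $\min(n,p)$ if $p=O(T)$. The matching bounds are evidence that $n$ subjects are worth only about $\sqrt n$ to an efficient algorithm. The factor $n$ is recovered in polynomial time if the eigenvalues are bounded below and all follow log-linear regressions on a fixed number of covariates with balanced leverage.
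\end{abstract}

{\small\textbf{Keywords:} common principal components; covariance regression; low-degree polynomials; semidefinite programming; shrinkage.}

\section{Introduction}

We consider a collection of covariance matrices, each observed too briefly to be estimated alone. Subject $i=1,\dots,n$ supplies independent vectors $y_{i1},\dots,y_{iT}\sim N(0,\Sigma_i)$ in $\R^p$. Write $N=nT$ and $S_i=T^{-1}\sum_ty_{it}y_{it}^\top$. The units are chosen so that $\Sigma_i\preceq I$. An estimator is judged by the loss of \citet{lw04}, averaged over subjects,
\[
\cL(\hat\Sigma)=\frac1{np}\sum_{i=1}^n\|\hat\Sigma_i-\Sigma_i\|_F^2 .
\]
The main structural model is that of common eigenvectors \citep{flury},
\begin{equation}\label{eq:cpc}
\Sigma_i=\sum_{j=1}^p\lambda_{ij}\pi_j\pi_j^\top,\qquad 0\leq\lambda_{ij}\leq1,
\end{equation}
where the orthonormal basis $\pi_1,\dots,\pi_p$ is unknown. Let $\cC$ be the set of all such tuples. Ties and near ties among the eigenvalues are allowed, so the basis need not be estimable.

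Studies of brain connectivity produce data of this kind. The resting-state fMRI study analyzed by \citet{zcl} has $n=194$, $p=75$ and $T=67$. Every $S_i$ is singular, although the total number of observations is far larger than $p$.

To regress such matrices on covariates, \citet{zcl} assume \eqref{eq:cpc} and $p/N\to0$, and model the logarithm of one eigenvalue as linear in the covariates. Their central device is a shrinkage rule $\rho\mu I+(1-\rho)S_i$ whose two coefficients are shared by all subjects. They study its optimality within this family, for the error along one projection, and report that sharing improves on separate shrinkage. This raises the question of how far sharing can go. Two coefficients cannot give consistent estimates of the matrices when $p\geq T$. For example, if half the eigenvalues are $1/2$ and half are $1$, any fixed $(\rho,\mu)$ has risk at least $\rho^2/16+(1-\rho)^2p/(4T)$. Estimators that treat each subject separately, including nonlinear shrinkage \citep{lw12}, have worst-case risk at least of order $\min(1,p/T)$.

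Other ways of pooling include hierarchical eigenmodels \citep{hoff}, linear combinations of sample covariance matrices \citep{rto}, and a common linear structure \citep{sw16}. Shared low-dimensional subspaces are studied by \citet{fh} and \citet{yoon}, and \citet{agt} treats their statistical and computational limits under Wigner noise. In \eqref{eq:cpc}, by contrast, all $p$ components are unknown and may matter equally. Fitting them is a joint diagonalization problem \citep{cs93}. The randomized method of \citet{hk} needs no eigenvalue gaps, but its guarantee concerns nearly commuting input, and the $S_i$ are far from commuting when $p\geq T$. Robust tensor decomposition \citep{mss,ss17} recovers individual components when their signal exceeds the noise. For rank-one tensor PCA, the trade-off between signal and running time is well understood \citep{bgl,wem}, and there are low-degree lower bounds for estimation \citep{kmw,fs}. \citet{wein} gives such bounds for overcomplete decomposition with independent components. We know of no earlier result that gives the risk over $\cC$, with or without a constraint on computation.

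The manuscript makes three contributions.
\begin{enumerate}[(1)]
\item The two-parameter shared rule is replaced by a shared completely positive map, which has of order $p^4$ parameters. For $p\geq T\geq2$, the best such rule is learned in polynomial time, without assuming common eigenvectors (Theorem~\ref{thm:oracle}).
\item The minimax risk over $\cC$ is determined up to absolute constants (Theorem~\ref{thm:minimax}). A hierarchy of semidefinite programs attains $1/T+p/(T\sqrt{nk})$ at level $k\leq\min(n,p)$, up to logarithms (Theorem~\ref{thm:sdp}). A lower bound for degree-$D$ polynomials has the same dependence on $p$, $T$ and $n$, with $D$ in place of $k$, over a stated range of degrees (Theorem~\ref{thm:lowdeg}).
\item If all eigenvalues follow the log-linear model with $q$ covariates, are bounded below, and the design has balanced leverage, a polynomial-time estimator attains $1/T+qp/N$ (Theorem~\ref{thm:reg}).
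\end{enumerate}

Section~\ref{sec:method} defines the estimators, Section~\ref{sec:theory} states their properties, and Section~\ref{sec:disc} discusses the limits of the results. All proofs are in the supplementary materials.

\section{Method}\label{sec:method}

Throughout, $\|\cdot\|$ is the operator or Euclidean norm, and
\[
s=p/T,\qquad \ell=\log(enp).
\]
A symmetric matrix $K$ on $\R^p\otimes\R^p$ defines a linear map $\Phi_K$ on symmetric matrices by
\[
\Phi_K(S)_{ab}=\sum_{c,d}K_{(a,c),(b,d)}S_{cd},\qquad\text{so that}\qquad \tr\{A\Phi_K(S)\}=\tr\{K(A\otimes S)\}.
\]
The matrices $K\succeq0$ give exactly the maps $S\mapsto\sum_mV_mSV_m^\top$, with $\tr K=\sum_m\|V_m\|_F^2$ \citep{choi}. Consider the shared rules $\hat\Sigma_i=\Psi(S_i)$ with $\Psi$ in
\[
\mathcal S=\{S\mapsto M+\Phi_K(S):\ 0\preceq M\preceq I,\ K\succeq0,\ \tr K\leq p\}.
\]
This class contains $\rho\mu I+(1-\rho)S$ for $\rho,\mu\in[0,1]$. It also contains projection onto the diagonal, or onto a block diagonal, in any basis, and averaging over any compact group of rotations.

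Let $S_{i,-t}$ be the sample covariance matrix of subject $i$ without observation $t$. The first estimator is the solution $\hat\Psi$ of
\begin{equation}\label{eq:cv}
\underset{\Psi\in\mathcal S}{\text{minimize}}\quad \mathrm{CV}(\Psi)=\frac1{np}\sum_{i=1}^n\Big\{\|\Psi(S_i)\|_F^2-\frac2T\sum_{t=1}^Ty_{it}^\top\Psi(S_{i,-t})y_{it}\Big\}.
\end{equation}
Leave-one-out criteria have been used to choose scalar shrinkage coefficients \citep{tong}. Here the criterion is a convex quadratic in $(M,K)$, so \eqref{eq:cv} is a semidefinite program of polynomial size.

Under \eqref{eq:cpc}, one can do better by spending more computation. Call $K$ a \emph{coupling} if
\[
0\preceq K\preceq I,\qquad \tr\{K(A\otimes I)\}=\tr\{K(I\otimes A)\}=\tr A\quad\text{for all }A .
\]
Its cost is
\begin{equation}\label{eq:cost}
\cE(K)=\frac1{np}\sum_i\tr\{K(\Sigma_i\otimes I-I\otimes\Sigma_i)^2\}
=\frac2{np}\sum_i\big[\tr\Sigma_i^2-\tr\{K(\Sigma_i\otimes\Sigma_i)\}\big].
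\end{equation}
Costs of this form appear in quantum optimal transport \citep{gmp}. We have $0\leq\cE(K)\leq1$. Under \eqref{eq:cpc}, the coupling $K^*=\sum_j\pi_j\pi_j^\top\otimes\pi_j\pi_j^\top$ has cost zero, and $\Phi_{K^*}$ keeps the diagonal in the true basis. The next lemma shows that any coupling of small cost works nearly as well.

\begin{lemma}\label{lem:coupling}
For every fixed coupling $K$, the estimator $\hat\Sigma_i=\Phi_K(S_i)$ satisfies $\E\cL\leq\cE(K)+2/T$.
\end{lemma}

The constraint $K\preceq I$ is what controls the variance. Without it, the identity map would be feasible and would have cost zero. Lemma~\ref{lem:coupling} removes the need to round $K$ to a basis, and this is why eigenvalue gaps play no role.

To search for a good coupling, fix a level $k$ and put $\cH=(\R^p)^{\otimes k}$. For a $p\times p$ matrix $A$, let $\bar A=k^{-1}\sum_{a=1}^kA^{(a)}$, where $A^{(a)}$ acts on the $a$th factor of $\cH$. For a symmetric matrix $\omega$ on $\cH\otimes\cH$, define $K_\omega$ by
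\[
\tr\{K_\omega(A\otimes A')\}=p\,\tr\{\omega(\bar A\otimes\bar A')\}\quad\text{for all }A,A'.
\]
Algorithm~\ref{alg} optimizes over couplings of the form $K_\omega$ with $\omega\succeq0$. This is an extension constraint of the kind introduced by \citet{dps} to test quantum separability.

\begin{algorithm}
\caption{\label{alg}Shared shrinkage at level $k$.}
\begin{enumerate}[1:]
\item Put $T_0=\lfloor T/3\rfloor$. For each subject, form sample covariance matrices $S_i',S_i'',S_i'''$ from three disjoint sets of $T_0$ observations.
\item Put $b=(p+k)/(kT_0)$ and $L=16\ell(1+b)$. Obtain $B_i$ from $\bar S_i''$ by replacing every eigenvalue above $L$ with $L$.
\item Find $\hat\omega$ maximizing $n^{-1}\sum_i\tr\{\omega(\bar S_i'\otimes B_i)\}$ over all $\omega\succeq0$ for which $K_\omega$ is a coupling.
\item Output $\hat\Sigma_i=\Phi_{\hat K}(S_i''')$, where $\hat K=K_{\hat\omega}$.
\end{enumerate}
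\end{algorithm}

Step 3 can be solved to additive accuracy $\eta$ in time polynomial in $n$, $T$, $p^k$ and $\log(1/\eta)$. An error $\eta$ in the objective adds $O(\eta)$ to the risk bound below, so we treat the optimization as exact.

When covariates $x_i\in\R^q$ are available, let $H$ be the $n\times n$ hat matrix of the design. The \emph{covariate-assisted} estimator replaces Steps 2 and 3 by
\begin{equation}\label{eq:reg}
\hat K\in\underset{K\text{ a coupling}}{\arg\max}\ \sum_{i,i'}H_{ii'}\tr\{K(S_i'\otimes S_{i'}'')\}.
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

All bounds hold in finite samples. The letters $C$ and $c$ denote positive absolute constants unless stated otherwise. The following assumptions are used.
\begin{description}
\item[Assumption B1] The $y_{it}$ are independent, $y_{it}\sim N(0,\Sigma_i)$, and $0\preceq\Sigma_i\preceq I$.
\item[Assumption B2] The tuple $(\Sigma_1,\dots,\Sigma_n)$ belongs to $\cC$.
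\item[Assumption B3] For every $j$ there is $\beta_j$ with $\log\lambda_{ij}=x_i^\top\beta_j$ for all $i$. The design has rank $q$, and for some $C_2,C_3\geq1$ we have $\lambda_{ij}\geq1/C_2$ and $\max_iH_{ii}\leq C_3q/n$.
\end{description}
Assumption B2 is the common eigenvector condition of \citet{zcl}. Assumption B3 imposes their regression on every component, and is used only in Theorem~\ref{thm:reg}.

The first theorem does not need B2. Write $\cL(\Psi)$ for the loss of $\Psi(S_1),\dots,\Psi(S_n)$.

\begin{theorem}\label{thm:oracle}
Assume B1 and $p\geq T\geq2$, and put $\varepsilon=(p/T)\sqrt{\ell/n}$. Then
\[
\E\Big\{\cL(\hat\Psi)-\min_{\Psi\in\mathcal S}\cL(\Psi)\Big\}\leq C(\varepsilon+\varepsilon^2).
\]
In particular, for any orthogonal projections $P_m$ of ranks $p_m$ that sum to $I$,
\[
\E\cL(\hat\Psi)\leq\frac1{np}\sum_i\Big\|\Sigma_i-\sum_mP_m\Sigma_iP_m\Big\|_F^2+\frac2{pT}\sum_mp_m^2+C(\varepsilon+\varepsilon^2).
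\]
\end{theorem}

The minimum is inside the expectation, so the competing rule may depend on both the data and the truth. The second bound covers approximate, partial and blockwise common diagonalization. The estimator is not told which of these holds.

Next we identify what is possible under B2 with unlimited computation.

\begin{theorem}\label{thm:minimax}
Under B1, for all $n,p,T\geq1$,
\[
c\min\Big\{1,\frac1T+\frac p{nT}\Big\}\leq\inf_{\hat\Sigma}\sup_{\cC}\E\cL(\hat\Sigma)\leq C\min\Big\{1,\frac1T+\frac p{nT}\Big\}.
\]
The upper bound is attained by minimizing $\sum_i\|S_i-\hat\Sigma_i\|_F^2$ over $\cC$.
\end{theorem}

Uniformly consistent estimation is therefore possible exactly when $T\to\infty$ and $p/N\to0$. These two conditions are among those imposed by \citet{zcl}. The least squares problem is nonconvex, however. The next two theorems describe what limited computation can achieve.

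\begin{theorem}\label{thm:sdp}
Assume B1, B2, $T\geq3$ and $1\leq k\leq p$. The output of Algorithm~\ref{alg} satisfies
\[
\E\cL\leq C\Big\{\frac1T+\ell\,\frac p{T\sqrt{nk}}+\ell^2\,\frac p{nT}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lowdeg}
Assume B1 and $2\leq D\leq\min(n,p/8)$. Suppose that either (a) $D^3\leq\min(n,p)$, or (b) $p\leq C_1T$. There is a prior on $\cC$, with all eigenvalues in $[1/2,1]$, under which every estimator whose entries are polynomials of degree at most $D$ in the observations satisfies
\[
\E\cL\geq c\min\Big\{1,\frac p{T\sqrt{nD}}\Big\}.
\]
The constant $c$ is absolute in case (a) and depends only on $C_1$ in case (b).
\end{theorem}

Level $k=1$ runs in polynomial time. Level $k=\min(n,p)$ attains $1/T+p/(nT)$ up to the factor $\ell^2$. Degree $D$ is the customary proxy for running time $e^D$, up to logarithmic factors in the exponent \citep{sw22}. With that reading, Theorems~\ref{thm:sdp} and~\ref{thm:lowdeg}, together with the term $1/T$ from Theorem~\ref{thm:minimax}, give the same curve up to logarithms. Under (b), which is the growth condition of \citet{zcl}, they do so all the way from polynomial time to the minimax rate.

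Two examples show the size of the effect. If $n=T=p$, separate estimation has worst-case risk of order one, level one attains $p^{-1/2}$ up to logarithms, and the minimax risk is of order $p^{-1}$. If $p=T^{3/2}$ and $n=T^{3/4}$, the minimax risk is of order $T^{-1/4}$, yet no polynomial of degree at most $T^{1/4}$ is uniformly consistent.

The prior in Theorem~\ref{thm:lowdeg} has eigenvalues that vary independently across subjects. The last theorem shows that the obstacle disappears when a few observed covariates explain this variation.

\begin{theorem}\label{thm:reg}
Assume B1--B3 and $T\geq3$. The covariate-assisted estimator \eqref{eq:reg} satisfies
\[
\E\cL\leq C\Big\{\frac1T+C_2C_3\,\frac{qp}{nT}\Big\}.
\]
\end{theorem}

For fixed $q$, $C_2$ and $C_3$, this is the rate of Theorem~\ref{thm:minimax}, obtained in polynomial time and without logarithms.

\section{Discussion}\label{sec:disc}

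Under common eigenvectors, sharing information divides the high dimensional error $p/T$ by $n$, down to the level $1/T$. A convex program divides it by $\sqrt n$, up to logarithms, and low-degree polynomials cannot improve on this. A regression model for the eigenvalues therefore has a computational use in addition to its scientific one, since it restores the factor $n$.

Theorem~\ref{thm:lowdeg} is an unconditional statement about polynomials. For general algorithms it is evidence of hardness and not a proof. When $p\gg T$, it covers degrees only up to $\min(n,p)^{1/3}$. We do not know whether the logarithms in Theorems~\ref{thm:oracle} and~\ref{thm:sdp} are needed. The loss averages over all directions, so the bounds do not imply recovery of a particular eigenvector or its regression coefficient. The analysis assumes Gaussian observations and a known upper bound on the eigenvalues. Finally, even level one has a $p^2\times p^2$ matrix variable, and we report no numerical experiments.

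\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Theory and Proof}

Write $G_i=S_i-\Sigma_i$, with primes for the versions computed from subsamples. Every subsample has size at least $T/5$, so bounds stated in terms of $s$ apply to it with other constants. Write $\lambda_{\cdot j}=(\lambda_{1j},\dots,\lambda_{nj})$.

\subsection{Proof of Lemma~\ref{lem:coupling}}

Put $\Delta=\Sigma_i\otimes I-I\otimes\Sigma_i$. For symmetric $A$, the marginal constraint and the Cauchy--Schwarz inequality give
\[
\tr[A\{\Sigma_i-\Phi_K(\Sigma_i)\}]=\tr\{K(A\otimes I)\Delta\}\leq\|A\|_F\{\tr(K\Delta^2)\}^{1/2}.
\]
Hence the squared bias is at most $\tr(K\Delta^2)$. For any matrix $A$, we have $\mathrm{Var}\{\tr(AS_i)\}\leq2\|A\|_F^2/T$. Applying this to each entry of $\Phi_K(S_i)$ bounds the total variance by $2\|K\|_F^2/T$. Since $0\preceq K\preceq I$, we have $\|K\|_F^2\leq\tr K=p$. Average over $i$ and divide by $p$. \qed

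\subsection{Concentration lemmas}

Two standard facts are used. First, if $\E e^{\theta g}\leq e^{2v\theta^2}$ for $|\theta|\leq1/(4h)$, then
\begin{equation}\label{eq:bern}
\PP(|g|>r)\leq2\exp\{-\min(r^2/v,\,r/h)/8\}.
\end{equation}
Second, if $X_i$ are independent symmetric $d\times d$ matrices and $\E e^{\theta X_i}\preceq e^{Y_i}$, then by \citet[Lemma 3.4]{tropp},
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\theta\sum_iX_i\Big)\leq d\exp\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\Big\}.
\end{equation}

\begin{lemma}\label{lem:net}
Let $E_i$ be fixed $p\times p$ matrices with $\sum_iE_i^\top E_i\preceq I$ and $\|E_i\|\leq h$. For $t\geq0$, with probability at least $1-e^{-t}$,
\[
\Big\|\sum_iG_iE_i\Big\|\leq C\Big\{\sqrt{(p+t)/T}+h(p+t)/T\Big\}.
\]
Consequently, the maximum of $\|\sum_iG_iE_i\|^2$ over any $p$ such families has expectation at most $C(s+h^2s^2)$.
\end{lemma}

\begin{proof}
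For standard normal $z$ and $|x|\leq1/4$, we have $\E e^{x(z^2-1)}\leq e^{2x^2}$. Diagonalizing the quadratic form $u^\top y_{it}y_{it}^\top v$ therefore gives
\begin{equation}\label{eq:scalar}
\E\exp(\theta u^\top G_iv)\leq\exp(2\theta^2\|u\|^2\|v\|^2/T)\quad\text{if }|\theta|\|u\|\|v\|\leq T/4 .
\end{equation}
For unit $u,v$, the sum $\sum_iu^\top G_iE_iv$ thus satisfies \eqref{eq:bern} with parameters $1/T$ and $h/T$. Take a union bound over two $1/4$-nets of the sphere, each of size at most $9^p$. For the last claim, replace $t$ by $t+\log p$ and integrate.
\end{proof}

The next lemma bounds the linear part of the noise by the cost itself.

\begin{lemma}\label{lem:local}
Assume B1 and B2, and put $Q_j=\sum_i(\lambda_{ij}I-\Sigma_i)^2$. There is a random variable $\xi$ with $\E\xi^2\leq Cs$ such that, for all $j$ and all unit vectors $u$,
\begin{equation}\label{eq:local1}
\Big|\sum_iu^\top G_i(\lambda_{ij}I-\Sigma_i)u\Big|\leq\xi\,(u^\top Q_ju+s)^{1/2}.
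\end{equation}
Moreover, for all couplings $K$,
\begin{equation}\label{eq:local2}
\frac1{np}\Big|\sum_i\big[\tr\{K(G_i\otimes\Sigma_i)\}-\tr(G_i\Sigma_i)\big]\Big|\leq\frac{\cE(K)}8+\frac{s+2\xi^2}n .
\end{equation}
The same bound holds with $\Sigma_i\otimes G_i$ in place of $G_i\otimes\Sigma_i$.
\end{lemma}

\begin{proof}
For each $j$, the matrices $E_{ij}=(\lambda_{ij}I-\Sigma_i)(Q_j+sI)^{-1/2}$ satisfy Lemma~\ref{lem:net} with $h=s^{-1/2}$. Taking $\xi=\max_j\|\sum_iG_iE_{ij}\|$ gives \eqref{eq:local1}. Its right side is at most $u^\top Q_ju/8+s+2\xi^2$.

Put $F_j=\Phi_K(\pi_j\pi_j^\top)$. Then $F_j\succeq0$, $\tr F_j=1$ and $\sum_jF_j=I$. Expanding the second tensor factor in the basis $(\pi_j)$ gives $np\,\cE(K)=\sum_j\tr(Q_jF_j)$ and
\[
\tr\{K(G_i\otimes\Sigma_i)\}-\tr(G_i\Sigma_i)=\sum_j\tr\{G_i(\lambda_{ij}I-\Sigma_i)F_j\}.
\]
Each $F_j$ is a convex combination of matrices $uu^\top$ with $\|u\|=1$, so \eqref{eq:local2} follows. Exchanging the two tensor factors preserves couplings and their cost, which gives the last claim.
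\end{proof}

\begin{lemma}\label{lem:tensor}
Let $S$ be the sample covariance matrix of $T$ observations from $N(0,\Sigma)$, with $\Sigma\preceq I$. Put $G=S-\Sigma$ and $b=(p+k)/(kT)$. For $0\leq\theta\leq1/(4b)$,
\begin{equation}\label{eq:mgf}
\E e^{\pm\theta\bar G}\preceq e^{2b\theta^2}I,\qquad \E e^{\theta\bar S}\preceq e^{\theta+2b\theta^2}I .
\end{equation}
If $k\leq p$ and $A_i$ are fixed symmetric matrices on $\cH$ with $\|A_i\|\leq L$, then
\begin{equation}\label{eq:tensor}
\E\Big\|\sum_i\bar G_i\otimes A_i\Big\|\leq C\Big\{\sqrt{s\log(2p)}\,\Big\|\sum_iA_i^2\Big\|^{1/2}+sL\log(2p)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Write an observation as $y=\sum_jz_j\sqrt{\lambda_j}\pi_j$, using the eigenvectors of $\Sigma$ and standard normal $z_j$. Let $V_j:\cH\to\R^k\otimes(\R^p)^{\otimes(k-1)}$ be the map whose $a$th block contracts the $a$th factor with $\sqrt{\lambda_j}\pi_j$. Then $V=\sum_jz_jV_j$ satisfies $V^\top V=\sum_a(yy^\top)^{(a)}$, and
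\[
\sum_jV_j^\top V_j\preceq kI,\qquad\sum_jV_jV_j^\top\preceq(p+k)I .
\]
For the second inequality it suffices to take all $\lambda_j=1$. The diagonal blocks are then $pI$, and each off-diagonal block is a permutation of tensor factors.

Expand $\E\bar S^r$ by Wick's formula. There are $r$ factors $V^\top V$, and a pairing of their $2r$ letters divides these factors into cycles. Each cycle has one free observation index, which contributes $T$. What remains is a sum of products of the $V_j^\top$ and $V_j$, with equal indices on paired letters.

We bound this sum by the row and column factorization of \citet{buch}. Read the product from right to left. At the first occurrence of an index, with letter $X_j\in\{V_j,V_j^\top\}$, apply $v\mapsto\sum_jX_jv\otimes e_j$. This map has norm $\|\sum_jX_j^\top X_j\|^{1/2}$. At the second occurrence apply $v\otimes e_j\mapsto X_jv$, which has norm $\|\sum_jX_jX_j^\top\|^{1/2}$. Each map acts as the identity on the other open indices, and their composition is the required sum.

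Every letter thus costs at most $\sqrt{p+k}$. The rightmost letter of a cycle is a $V$ that opens an index, and the leftmost is a $V^\top$ that closes one. These two cost at most $\sqrt k$ each. A cycle of $m$ factors therefore contributes at most
\[
Tk(p+k)^{m-1}/(Tk)^m=b^{m-1}.
\]
There are $2^{m-1}(m-1)!$ pairings that join $m$ given factors into one cycle. Centering removes exactly the cycles with $m=1$. By the exponential formula,
\[
\sum_{r\geq0}\frac{\theta^r}{r!}\|\E\bar G^r\|\leq\exp\Big\{\sum_{m\geq2}\frac{(2b)^{m-1}\theta^m}m\Big\}\leq e^{2b\theta^2}.
\]
For $\bar S$, the term $m=1$ adds $\theta$ to the exponent. This proves \eqref{eq:mgf}.

Diagonalizing $A_i$ now gives $\E\exp(\pm\theta\bar G_i\otimes A_i)\preceq\exp(2b\theta^2I\otimes A_i^2)$ for $\theta\leq1/(4bL)$. By \eqref{eq:tropp} and Jensen's inequality, the left side of \eqref{eq:tensor} is at most $\theta^{-1}\log(2p^{2k})+2b\theta\|\sum_iA_i^2\|$. Optimize over $\theta$ and use $bk\leq2s$.
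\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Each $\Psi$ is affine, and $S_i$ is the average of the $S_{i,-t}$. Therefore
\[
\cL(\Psi)-\mathrm{CV}(\Psi)=\frac1{np}\sum_i\|\Sigma_i\|_F^2+\frac2p\{\tr(MW_1)+\tr(KW_2)\},
\]
where
\[
W_1=\frac1n\sum_iG_i,\qquad W_2=\frac1{nT(T-1)}\sum_i\sum_{t\neq t'}(y_{it}y_{it}^\top-\Sigma_i)\otimes y_{it'}y_{it'}^\top .
\]
Both $M$ and $K$ are positive semidefinite with trace at most $p$. So the regret is at most $4(\|W_1\|+\|W_2\|)$. Lemma~\ref{lem:net} with $E_i=n^{-1/2}I$ gives $\E\|W_1\|\leq C(\sqrt{s/n}+s/n)$, which is at most $C\varepsilon$ because $s\geq1$.

Split $\{1,\dots,T\}$ into sets of sizes $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. The matrix $W_2$ is the average of $n^{-1}\sum_iG_i'\otimes S_i''$ over all such splits, so it suffices to treat one split. Put $L_0=\max_i\|S_i''\|$. Lemma~\ref{lem:net} and a union bound give $\E L_0\leq C(p+\log n)/T$, and hence $\log(2p)\,\E L_0\leq Cs\ell$. The same lemma gives $\E\|\sum_iS_i''\|\leq C(n+s)$. Also $\sum_i(S_i'')^2\preceq L_0\sum_iS_i''$.

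Apply \eqref{eq:tensor} with $k=1$, conditionally on the $S_i''$, and then the Cauchy--Schwarz inequality. This yields
\[
\E\|W_2\|\leq\frac Cn\Big\{s\sqrt{\ell(n+s)}+s^2\ell\Big\}\leq C(\varepsilon+\varepsilon^2).
\]
For the second claim, compare with $\Psi(S)=\sum_mP_mSP_m$. It belongs to $\mathcal S$, and $\E\|P_mG_iP_m\|_F^2\leq2p_m^2/T$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Let $\hat\Sigma_i=\sum_j\hat\lambda_{ij}\hat\pi_j\hat\pi_j^\top$ be the least squares estimator. Its loss is at most one. For a unit vector $u$ and $v\in[0,1]^n$, put
\[
\Delta(u,v)^2=\sum_i\|(v_iI-\Sigma_i)u\|^2=\sum_j(u^\top\pi_j)^2\|v-\lambda_{\cdot j}\|^2 .
\]
Comparing the objective at $\hat\Sigma$ and at $\Sigma$ gives
\begin{equation}\label{eq:basic}
np\,\cL=\sum_j\Delta(\hat\pi_j,\hat\lambda_{\cdot j})^2\leq2\sum_j\sum_i\hat\pi_j^\top G_i(\hat\lambda_{ij}I-\Sigma_i)\hat\pi_j .
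\end{equation}
Given $(u,v)$, write $\Delta=\Delta(u,v)$. Choose $j$ minimizing $\|v-\lambda_{\cdot j}\|$ and put $w=v-\lambda_{\cdot j}$. Then $\|w\|\leq\Delta$. By the triangle inequality, $u^\top Q_ju=\Delta(u,\lambda_{\cdot j})^2\leq4\Delta^2$. Define
\[
\zeta=\sup_{w\in[-1,1]^n}\Big\{\Big\|\sum_iw_iG_i\Big\|-\|w\|^2/8\Big\}.
\]
By \eqref{eq:local1},
\[
\sum_iu^\top G_i(v_iI-\Sigma_i)u\leq\zeta+\Delta^2/8+\xi(4\Delta^2+s)^{1/2}\leq\Delta^2/4+\zeta+s+8\xi^2 .
\]
Substituting in \eqref{eq:basic} gives $\cL\leq4(\zeta+s+8\xi^2)/n$.

It remains to bound $\E\zeta$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net. Maximizing over each $w_i$ separately gives
\[
\zeta\leq8\max_{u}\sum_i\chi(u^\top G_iu),\qquad\chi(x)=\min(x^2,|x|),
\]
where $u$ ranges over at most $9^p$ points. By \eqref{eq:scalar} and \eqref{eq:bern}, $\PP\{T\chi(u^\top G_iu)>t\}\leq2e^{-t/8}$, so $\E\exp\{T\chi(u^\top G_iu)/16\}\leq3$. Hence $\E e^{T\zeta/128}\leq9^p3^n$ and $\E\zeta\leq C(n+p)/T$. The upper bound follows.

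\emph{Lower bound.} Both constructions are standard; see \citet{mw} for a single covariance matrix. First take diagonal matrices whose $np$ entries are chosen independently and uniformly from $\{1/2,\,1/2+1/(4\sqrt T)\}$. For each entry, the two laws of its $T$ observations have bounded Kullback--Leibler divergence. The two-point bound gives Bayes risk at least $c/T$. This also handles the term $p/N$ when $p$ is bounded.

For large $p$, at least half of the symmetric sign matrices $W$ with zero diagonal have $\|W\|\leq C\sqrt p$. A greedy packing selects $e^{cp^2}$ of them with pairwise squared Frobenius distances at least $cp^2$. Take every $\Sigma_i$ equal to $I/2+\eta W$, where $\eta^2=c'\min(1/p,1/N)$ and $c'$ is small. These tuples lie in $\cC$, and their pairwise divergences are at most $CN\eta^2p^2$. Fano's inequality gives risk at least $c\eta^2p$, which is of order $\min(1,p/N)$. \qed

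\subsection{Proof of Theorem~\ref{thm:sdp}}

The matrices $S_i'''$ are independent of $\hat K$. By Lemma~\ref{lem:coupling}, it suffices to bound $\E\cE(\hat K)$. Note that $b\leq Cs/k$ and $e^{-L/(16b)}\leq1/n$.

\emph{Step 1: comparison with the truth.} The matrix $\omega^*=p^{-1}\sum_j(\pi_j\pi_j^\top)^{\otimes2k}$ is feasible, with $K_{\omega^*}=K^*$. Every feasible $\omega$ has trace one. Put $R_i=\bar S_i''-B_i\succeq0$ and $A_i=B_i-\bar\Sigma_i$. Then $\|A_i\|\leq L$, and
\[
\bar S_i'\otimes B_i=\bar\Sigma_i\otimes\bar\Sigma_i+\bar G_i'\otimes\bar\Sigma_i+\bar\Sigma_i\otimes\bar G_i''-\bar\Sigma_i\otimes R_i+\bar G_i'\otimes A_i .
\]
The objective at $\hat\omega$ is at least its value at $\omega^*$. By \eqref{eq:cost}, the first term is smaller at $\hat\omega$ by exactly $\cE(\hat K)/2$. The next two terms depend only on $K_\omega$ and are controlled by \eqref{eq:local2}, whose left side vanishes at $K^*$. The fourth term is nonpositive at $\hat\omega$. Taking expectations gives
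\begin{equation}\label{eq:step1}
\frac14\E\cE(\hat K)\leq\frac{Cs}n+\max_i\|\E R_i\|+\frac2n\E\Big\|\sum_i\bar G_i'\otimes A_i\Big\| .
\end{equation}
Let $P_i$ be the spectral projection of $\bar S_i''$ on $(L,\infty)$. The second bound in \eqref{eq:mgf}, at $\theta=1/(4b)$, gives
\begin{equation}\label{eq:tail}
\E P_i\preceq e^{-L/(8b)}I,\qquad\E R_i\preceq4be^{-L/(8b)}I\preceq(Cs/n)I .
\end{equation}

\emph{Step 2: the size of $\sum_iA_i^2$.} We have $A_i=(I-P_i)\bar G_i''+P_i(LI-\bar\Sigma_i)$. Therefore $A_i^2=A_i^\top A_i=X_i+X_i'$, where
\[
X_i=\bar G_i''(I-P_i)\bar G_i'',\qquad X_i'=(LI-\bar\Sigma_i)P_i(LI-\bar\Sigma_i).
\]
Both matrices lie between $0$ and $L^2I$. Fix $\theta=1/(16bL)$. Convexity of the exponential and \eqref{eq:tail} give
\[
\E e^{\theta X_i'}\preceq I+L^{-2}e^{\theta L^2}\E X_i'\preceq(1+e^{-L/(16b)})I\preceq(1+1/n)I .
\]
By \eqref{eq:tropp}, $\E\|\sum_iX_i'\|\leq(k\log p+1)/\theta\leq Cs\ell L$.

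Next, $X_i\preceq(\bar G_i'')^2$ and $X_i\preceq L^2I$. Splitting a vector between the spectral subspaces $|\bar G_i''|\leq L$ and $|\bar G_i''|>L$ shows that $X_i\preceq2Z_i$, where $Z_i=\min\{(\bar G_i'')^2,L^2\}$ is defined by functional calculus. We claim that
\begin{equation}\label{eq:Z}
\E e^{\theta Z_i}\preceq(1+C\theta b)I .
\end{equation}
For a unit vector $v$, let $g$ be a real random variable with $\E f(g)=\E v^\top f(\bar G_i'')v$ for all $f$, and put $z=\min(g^2,L^2)$. By \eqref{eq:mgf}, $g$ satisfies \eqref{eq:bern} with both parameters equal to $b$. For $t\leq L^2$ we have $\theta t\leq\min(t,\sqrt t)/(16b)$. If $b\leq1$, it follows that
\[
\E e^{\theta z}-1=\int_0^{L^2}\theta e^{\theta t}\PP(g^2>t)\,dt\leq2\theta\int_0^\infty e^{-\min(t,\sqrt t)/(16b)}dt\leq C\theta b .
\]
If $b>1$, use $z\leq L|g|$ to obtain
\[
e^{\theta z}-1\leq\theta g^2e^{|g|/(16b)}\leq C\theta b^2[\cosh\{g/(4b)\}-1].
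\]
By \eqref{eq:mgf}, the bracket has expectation at most $e^{1/(8b)}-1\leq1/b$. This proves \eqref{eq:Z}. Applying \eqref{eq:tropp} once more, we conclude that
\[
\E\Big\|\sum_iA_i^2\Big\|\leq C(nb+s\ell L).
\]

\emph{Step 3: conclusion.} Apply \eqref{eq:tensor} conditionally on the $S_i''$. With $\delta=s/\sqrt{nk}$, inequality \eqref{eq:step1} becomes
\[
\E\cE(\hat K)\leq\frac Cn\big\{s+\sqrt{s\ell nb}+s\ell L\big\}\leq C\big\{\sqrt\ell\,\delta+\ell^2s/n+\ell^2\delta^2\big\}.
\]
If $\ell\delta\leq1$, then $\ell^2\delta^2\leq\ell\delta$. Otherwise use $\cE(\hat K)\leq1$. In both cases $\E\cE(\hat K)\leq C(\ell\delta+\ell^2s/n)$. \qed

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

For a small constant $c_0\leq1/16$, put
\[
\epsilon^2=c_0\min\Big\{1,\frac p{T\sqrt{nD}}\Big\},\qquad J=\Big\lfloor\frac1{16\epsilon^2}\Big\rfloor .
\]
Let the $g_{ij}$ be independent, each equal to $J^{-1/2}$ times a sum of $J$ independent signs. Let $U$ be an independent Haar orthogonal matrix. The prior is
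\[
\Sigma_i=\tfrac34I+\epsilon X_i,\qquad X_i=U\diag(g_{i1},\dots,g_{ip})U^\top .
\]
Since $|\epsilon g_{ij}|\leq1/4$, all eigenvalues lie in $[1/2,1]$.

For $m=(m_1,\dots,m_n)$, let $\kappa_m$ be the joint cumulant tensor of $r=|m|$ matrices, of which $m_i$ are copies of $X_i$. It has $2r$ indices. The main step is the following bound. Expansions of Haar cumulants over connected configurations go back to \citet{col}. What is needed here is their exact order of growth in $r$.

\begin{lemma}\label{lem:cum}
Let $1\leq r\leq p/8$. Then $\kappa_m=0$ unless all $m_i$ are even, and
\[
\|\kappa_m\|_F^2\leq p^2\Big(\frac{Cr}p\Big)^r\prod_im_i!\,(1+m_i\epsilon^2)^{m_i}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} Call the $r$ matrices \emph{slots}, and let $i_a$ be the subject of slot $a$. Each slot has two indices, called \emph{legs}. For a pairing $\sigma$ of the $2r$ legs, let $\delta_\sigma$ be the tensor that equals one when paired indices agree and zero otherwise. By \citet{csn},
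\[
\E U^{\otimes2r}=\sum_{\nu,\sigma}\Wg(\nu,\sigma)\delta_\nu\delta_\sigma^\top,
\]
where $\Wg$ is the inverse of the Gram matrix $\langle\delta_\nu,\delta_\sigma\rangle$.

We use the following form of \citet[Proposition 3 and Lemma 1]{zj}. Label the legs so that $\sigma=\{1,2\}\{3,4\}\cdots$. The Gram matrix then acts on $\sigma$ as $\prod_{v\text{ odd}}\{p+\sum_{u<v}(u\,v)\}$, where transpositions act by permuting legs. The factors commute, and $\Wg$ acts on $\sigma$ as the inverse of this product. Expanding each inverse factor gives
\[
\Wg(\nu,\sigma)=\sum_{l\geq0}(-1)^lp^{-r-l}W_l(\nu,\sigma).
\]
Here $W_l(\nu,\sigma)$ counts the words $(u_1\,v_1)\cdots(u_l\,v_l)$ that send $\sigma$ to $\nu$, with $v_1\geq\dots\geq v_l$ odd and each $u_t<v_t$. The total number of words of length $l$ is at most $\binom{l+r-1}l(2r)^l\leq2^r(4r)^l$, so the series converges absolutely. Since $\Wg$ is symmetric for all large $p$, each $W_l$ is symmetric. Its row and column sums therefore give
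\begin{equation}\label{eq:W}
\|W_l\|\leq2^r(4r)^l .
\end{equation}

Let $\tau$ range over partitions of the slots into blocks of even size, each block belonging to one subject. Let $w(\tau)$ be the product, over its blocks $B$, of the cumulant of order $|B|$ of $g_{11}$. Let $h(\sigma,\tau)$ be the number of connected components of slots when they are joined by the blocks of $\tau$ and the pairs of $\sigma$. The moment--cumulant formula for the $g_{ij}$ gives
\[
\Big\langle\delta_\sigma,\E\bigotimes_a\diag(g_{i_a1},\dots,g_{i_ap})\Big\rangle=\sum_\tau w(\tau)p^{h(\sigma,\tau)}.
\]
Consequently
\begin{equation}\label{eq:moment}
\E\bigotimes_aX_{i_a}=\sum_{\tau,\sigma,\text{word}}w(\tau)(-1)^lp^{h(\sigma,\tau)-r-l}\,\delta_{\text{word}\cdot\sigma},
\end{equation}
where $l$ is the length of the word and one labeling is fixed for each $\sigma$.

\emph{Step 2: cumulants.} Fix a partition $\mathcal P$ of the slots. Restrict \eqref{eq:moment} to terms in which all blocks of $\tau$, pairs of $\sigma$ and transpositions stay inside blocks of $\mathcal P$. The labeling for $\sigma$ induces a valid labeling within each block. A word is then uniquely a merger of one word for each block, and all weights multiply. The restricted sum is therefore the tensor product of the moments of the blocks.

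By M\"obius inversion over $\mathcal P$, the cumulant $\kappa_m$ is the part of \eqref{eq:moment} in which $\tau$, $\sigma$ and the word together connect all slots. If some $m_i$ is odd, there is no admissible $\tau$ and $\kappa_m=0$. A transposition joins at most two components, so every remaining term satisfies
\begin{equation}\label{eq:conn}
l\geq h(\sigma,\tau)-1 .
\end{equation}

\emph{Step 3: counting.} Fix $\tau$, put $e=r/2$, and let $n_h$ be the number of $\sigma$ with $h(\sigma,\tau)=h$. Refine $\tau$ into $e$ pairs of slots. Each component is a union of these pairs. A component containing $f$ pairs has $4f$ legs, which can be paired in at most $(4f-1)!!\leq C^f(f!)^2$ ways. Thus, for $1\leq h\leq e$,
\begin{equation}\label{eq:count}
n_h\leq C^e\frac{e!}{h!}\sum_{\substack{f_1+\dots+f_h=e\\ f_t\geq1}}\ \prod_tf_t!\leq(2C)^e\,\frac{e!}{h!}\,(e-h+1)!\leq (2C)^e\,r^{r-2h}.
\end{equation}

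Write $\kappa_m=\sum_\nu\alpha_\nu\delta_\nu$ as in Step 2, and put $\Omega=\sum_\tau|w(\tau)|$. After taking absolute values, drop the connectivity requirement but keep \eqref{eq:conn}. For fixed $\tau$, $h$ and $l$, the resulting coefficient vector is $|w(\tau)|p^{h-r-l}$ times $W_l$ applied to the indicator of a set of $n_h$ pairings. By \eqref{eq:W}, \eqref{eq:count} and $4r/p\leq1/2$,
\[
\|\alpha\|\leq\Omega\sum_{h=1}^{r/2}\sum_{l\geq h-1}p^{h-r-l}\,2^r(4r)^l\,C^rr^{r/2-h}\leq\Omega\,(C')^rr^{r/2}p^{1-r}.
\]
The Gram matrix has row sums $p(p+2)\cdots(p+2r-2)\leq(2p)^r$. Hence
\[
\|\kappa_m\|_F^2\leq\Omega^2p^2(Cr/p)^r .
\]

Finally, $\Omega=\prod_i\Omega_{m_i}$, where $\Omega_d$ is the corresponding sum for $d$ slots of one subject. The absolute cumulants of a random sign have exponential generating function $-\log\cos t$. Therefore
\[
\sum_d\Omega_dt^d/d!=\{\cos(t/\sqrt J)\}^{-J}\leq e^{t^2}\qquad(0\leq t\leq\sqrt J).
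\]
Taking $t^2=\min(d,J)$ gives $\Omega_d^2\leq d!\,\{C(1+d/J)\}^d$. Since $1/J\leq32\epsilon^2$, the lemma follows.
\end{proof}

We now use \citet[Theorem 2.2]{sw22}. Suppose that $Y=W+Z$, where $Z$ is standard normal and independent of $(W,x)$, and all moments are finite. Define numbers $a_\gamma$ by the formal power series
\[
\sum_\gamma a_\gamma\frac{\theta^\gamma}{\gamma!}=\frac{\E(xe^{\theta\cdot W})}{\E e^{\theta\cdot W}} .
\]
Then every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
\E\{f(Y)-x\}^2\geq\E x^2-\sum_{|\gamma|\leq D}a_\gamma^2/\gamma! .
\end{equation}
Their statement takes $x$ to be a function of $W$. The general case follows on replacing $x$ by $\E(x\mid W)$, which changes neither the $a_\gamma$ nor $\E\{xf(Y)\}$.

Here $\sqrt2y_{it}=W_{it}+Z_{it}$, where, given the prior variables, the $W_{it}$ are independent $N(0,I/2+2\epsilon X_i)$. Let $x$ be an entry of $X_1$, and put $\Theta_i=\sum_t\theta_{it}\theta_{it}^\top$. The factor coming from $I/2$ cancels, so the series equals
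\[
\frac{\E[x\exp\{\epsilon\sum_i\tr(X_i\Theta_i)\}]}{\E\exp\{\epsilon\sum_i\tr(X_i\Theta_i)\}}
=\sum_{d\in\mathbb N^n}\frac{\epsilon^{|d|}}{\prod_id_i!}\Big\langle\kappa_{d+e_1}^x,\bigotimes_i\Theta_i^{\otimes d_i}\Big\rangle .
\]
In this formula, $\kappa_{d+e_1}^x$ is the slice of $\kappa_{d+e_1}$ obtained by fixing the two indices of $x$ in one copy of $X_1$.

The sum in \eqref{eq:SW} is the mean squared modulus of this series, truncated at $2|d|\leq D$, when the coordinates of $\theta$ are independent standard complex normals. Terms with different $d$ are orthogonal. For any real tensor $\mathsf A$, Wick's formula gives
\[
\E\Big|\Big\langle\mathsf A,\bigotimes_i\Theta_i^{\otimes d_i}\Big\rangle\Big|^2\leq\|\mathsf A\|_F^2\prod_i2^{d_i}d_i!\,T(T+2)\cdots(T+2d_i-2).
\]
Indeed, each Wick term is a power of $T$ times the inner product of $\mathsf A$ with a permutation of itself. That inner product is at most $\|\mathsf A\|_F^2$, and the powers of $T$ sum to the displayed product.

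Let $\Gamma$ be $p^{-1}$ times the total, over all entries $x$ of $X_1$, of the sum in \eqref{eq:SW}. Since $\E\|X_1\|_F^2=p$ and the subjects are exchangeable, every degree-$D$ estimator has $\E\cL\geq\epsilon^2(1-\Gamma)$. It remains to show that $\Gamma\leq1/2$. We have obtained
\[
\Gamma\leq\frac1p\sum_{|d|\leq D/2}\|\kappa_{d+e_1}\|_F^2\prod_i\frac{\{2\epsilon^2(T+2d_i)\}^{d_i}}{d_i!}.
\]
Put $m=d+e_1$, $r=|m|\leq D$ and $a=\epsilon^2T/p\leq c_0/\sqrt{nD}$. Replacing $d_1$ by $m_1$ in the product costs a factor at most $2^{m_1}/(\epsilon^2T)$. Lemma~\ref{lem:cum} then gives
\[
\Gamma\leq\frac1a\sum_{r=2}^D2^{-r}\sum_{\substack{|m|=r,\ m_1\geq2\\ \text{all }m_i\text{ even}}}\ \prod_iz_{r,m_i}^{m_i},\qquad z_{r,j}=Car(1+j\epsilon^2)(1+j/T).
\]

We check that $z_{r,j}\leq1/2$ for $j\leq r\leq D$ when $c_0$ is small. In case (a),
\[
aD(1+D\epsilon^2)(1+D/T)\leq2aD^2+2\epsilon^2D^3/p\leq4c_0 .
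\]
In case (b), $aD\leq c_0$, $D\epsilon^2\leq c_0C_1$ and $D/T\leq C_1$, so the same product is at most $c_0(1+C_1)^2$. In addition, $z_{r,j}\leq4Carj^2$. Therefore
\[
\eta_r:=\sum_{j=2}^rz_{r,j}^j\leq(4Car)^2\sum_{j\geq2}j^42^{2-j}\leq C'a^2r^2 .
\]
For small $c_0$, this gives $n\eta_r\leq C'c_0^2r^2/D\leq r/4$. The inner sum over $m$ is at most $\eta_r(1+\eta_r)^{n-1}\leq C'a^2r^2e^{r/4}$. Hence
\[
\Gamma\leq C'a\sum_{r\geq2}r^22^{-r}e^{r/4}\leq C''c_0\leq1/2 .
\]
Thus $\E\cL\geq\epsilon^2/2$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}

Write $H=\sum_{m=1}^qv_mv_m^\top$ with orthonormal $v_m$, and put $h^2=\max_iH_{ii}$. Define $\tilde\Sigma_m=\sum_iv_{mi}\Sigma_i$, and define $\tilde S_m'$, $\tilde S_m''$, $\tilde G_m'$, $\tilde G_m''$ and $\tilde\lambda_{mj}$ in the same way. The objective in \eqref{eq:reg} is $\sum_m\tr\{K(\tilde S_m'\otimes\tilde S_m'')\}$. Let $\tilde\cE(K)$ be \eqref{eq:cost} with the $\tilde\Sigma_m$ in place of the $\Sigma_i$, keeping the factor $1/(np)$.

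For fixed $j,j'$, put $\Delta=\lambda_{\cdot j}-\lambda_{\cdot j'}$ and $\eta_i=x_i^\top(\beta_j-\beta_{j'})$. By the mean value theorem, $\Delta_i=t_i\eta_i$ with $t_i\in[1/C_2,1]$. So $\Delta^\top\eta$ is at least both $\|\Delta\|^2$ and $\|\eta\|^2/C_2$. Since $H\eta=\eta$,
\[
\|H\Delta\|\|\eta\|\geq\Delta^\top\eta\geq C_2^{-1/2}\|\Delta\|\|\eta\| .
\]
The costs $\cE(K)$ and $\tilde\cE(K)$ are sums of $\|\Delta\|^2$ and $\|H\Delta\|^2$ over $(j,j')$, with the same nonnegative weights $\tr\{K(\pi_j\pi_j^\top\otimes\pi_{j'}\pi_{j'}^\top)\}/(np)$. It follows that $\cE(K)\leq C_2\tilde\cE(K)$.

Next put $\tilde Q_j=\sum_m(\tilde\lambda_{mj}I-\tilde\Sigma_m)^2$. Then
\[
\sum_m\tilde G_m'(\tilde\lambda_{mj}I-\tilde\Sigma_m)(\tilde Q_j+sI)^{-1/2}=\sum_iG_i'E_{ij},
\]
where $E_{ij}$ has eigenvalue $(H\Delta)_i/(\|H\Delta\|^2+s)^{1/2}$ on $\pi_{j'}$. Since $|(H\Delta)_i|\leq h\|H\Delta\|$, these matrices satisfy Lemma~\ref{lem:net} with this $h$. The proof of Lemma~\ref{lem:local} therefore gives \eqref{eq:local2} for the transformed matrices and $\tilde\cE$, with $\E\xi^2\leq C(s+h^2s^2)$. The same holds for the second subsample. As $|v_{mi}|\leq h$, Lemma~\ref{lem:net} also bounds $\E\|\tilde G_m'\|^2$ and $\E\|\tilde G_m''\|^2$ by $C(s+h^2s^2)$.

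Comparing $\hat K$ with $K^*$ as in \eqref{eq:step1} yields
\[
\frac14\E\tilde\cE(\hat K)\leq\frac{C(s+h^2s^2)}n+\frac2n\sum_m\E\big(\|\tilde G_m'\|\|\tilde G_m''\|\big)\leq C\Big\{\frac{qs}n+C_3\Big(\frac{qs}n\Big)^2\Big\}.
\]
If $qs/n\leq1$, this gives $\E\cE(\hat K)\leq CC_2C_3qs/n$. Otherwise the same bound follows from $\cE(\hat K)\leq1$. Lemma~\ref{lem:coupling}, applied to the third subsample, completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem[Agterberg(2026)]{agt} Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

\bibitem[Bhattiprolu et~al.(2017)]{bgl} Bhattiprolu, V., Guruswami, V., and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. \emph{APPROX/RANDOM}.

\bibitem[Buchholz(2001)]{buch} Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. \emph{Mathematische Annalen}, 319.

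\bibitem[Cardoso and Souloumiac(1993)]{cs93} Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F}, 140.

\bibitem[Choi(1975)]{choi} Choi, M.-D. (1975). Completely positive linear maps on complex matrices. \emph{Linear Algebra and its Applications}, 10.

\bibitem[Collins(2003)]{col} Collins, B. (2003). Moments and cumulants of polynomial random variables on unitary groups, the Itzykson--Zuber integral, and free probability. \emph{International Mathematics Research Notices}, 2003(17).

\bibitem[Collins and \'Sniady(2006)]{csn} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Communications in Mathematical Physics}, 264.

\bibitem[Doherty et~al.(2004)]{dps} Doherty, A.~C., Parrilo, P.~A., and Spedalieri, F.~M. (2004). Complete family of separability criteria. \emph{Physical Review A}, 69.

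\bibitem[Flury(1984)]{flury} Flury, B.~N. (1984). Common principal components in $k$ groups. \emph{Journal of the American Statistical Association}, 79.

\bibitem[Franks and Hoff(2019)]{fh} Franks, A.~M. and Hoff, P. (2019). Shared subspace models for multi-group covariance estimation. \emph{Journal of Machine Learning Research}, 20.

\bibitem[Fu and Sohn(2026)]{fs} Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

\bibitem[Golse et~al.(2016)]{gmp} Golse, F., Mouhot, C., and Paul, T. (2016). On the mean field and classical limits of quantum mechanics. \emph{Communications in Mathematical Physics}, 343.

\bibitem[He and Kressner(2024)]{hk} He, H. and Kressner, D. (2024). Randomized joint diagonalization of symmetric matrices. \emph{SIAM Journal on Matrix Analysis and Applications}, 45.

\bibitem[Hoff(2009)]{hoff} Hoff, P.~D. (2009). A hierarchical eigenmodel for pooled covariance estimation. \emph{Journal of the Royal Statistical Society, Series B}, 71.

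\bibitem[Kunisky et~al.(2024)]{kmw} Kunisky, D., Moore, C., and Wein, A.~S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.

\bibitem[Ledoit and Wolf(2004)]{lw04} Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{Journal of Multivariate Analysis}, 88.

\bibitem[Ledoit and Wolf(2012)]{lw12} Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{The Annals of Statistics}, 40.

\bibitem[Ma et~al.(2016)]{mss} Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}.

\bibitem[Ma and Wu(2015)]{mw} Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms. \emph{IEEE Transactions on Information Theory}, 61.

\bibitem[Raninen et~al.(2020)]{rto} Raninen, E., Tyler, D.~E., and Ollila, E. (2020). Linear pooling of sample covariance matrices. arXiv:2008.05854.

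\bibitem[Schramm and Steurer(2017)]{ss17} Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. \emph{COLT}.

\bibitem[Schramm and Wein(2022)]{sw22} Schramm, T. and Wein, A.~S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{The Annals of Statistics}, 50. arXiv:2008.02269.

\bibitem[Soloveychik and Wiesel(2015)]{sw16} Soloveychik, I. and Wiesel, A. (2015). Joint covariance estimation with mutual linear structure. arXiv:1507.00123.

\bibitem[Tong et~al.(2018)]{tong} Tong, J., Hu, R., Xi, J., Xiao, Z., Guo, Q., and Yu, Y. (2018). Linear shrinkage estimation of covariance matrices using low-complexity cross-validation. arXiv:1810.08360.

\bibitem[Tropp(2012)]{tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

\bibitem[Wein(2022)]{wein} Wein, A.~S. (2022). Average-case complexity of tensor decomposition for low-degree polynomials. arXiv:2211.05274.

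\bibitem[Wein et~al.(2019)]{wem} Wein, A.~S., El~Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \emph{FOCS}.

\bibitem[Yoon et~al.(2026)]{yoon} Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

\bibitem[Zhao et~al.(2020)]{zcl} Zhao, Y., Caffo, B.~S., and Luo, X. (2020). Principal regression for high dimensional covariance matrices. arXiv:2007.12740.

\bibitem[Zinn-Justin(2010)]{zj} Zinn-Justin, P. (2010). Jucys--Murphy elements and Weingarten matrices. \emph{Letters in Mathematical Physics}, 91. arXiv:0907.2719.

\end{thebibliography}
\end{document}
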